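# Recall order and the square-root law for the free recall dynamics with sparse patterns and slow adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which patterns are recalled, and in what order, by the free recall model of working memory, a network of $n$ hypercolumns with $m$ adapting minicolumns each. The weights store $P$ independent random patterns by Hebb's rule, the network starts from one of them, and recall is measured by overlap. We let $P\to\infty$ in a regime where $m$, $n$ and the adaptation time are much larger than $P$; suitable high powers of $P$ suffice. The gain exceeds its Hopf value by a fixed factor, and the adaptation strength exceeds the gain by a fixed factor. We prove that, with probability tending to one and for all time, the network moves from each pattern to the most similar pattern other than the preceding one. This search rule has been postulated for human recall, and here it is derived from the differential equations. Consequently the number of recalled patterns, divided by $\sqrt P$, converges in distribution to a Rayleigh variable with mean $\sqrt{3\pi/2}$, whatever the two factors are. If either factor is below one, a network started exactly at a pattern recalls no other.

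**Keywords:** Working memory, Free recall, Hebb's rule, Latching dynamics, Recall capacity

## 1 Introduction

In a free recall experiment, a subject is given a list of words and then reports as many as possible in any order. Lansner et al. [1] modelled this task by a modular attractor network in which adaptation ends the activity of one stored pattern and lets another take over. The basic questions about such a model are which patterns it recalls, in what order, and how many.

The mathematical work on this model has concentrated on the type of attractor. Villani et al. [2] studied synchronization and limit cycles for two minicolumns per hypercolumn and homogeneous coupling. Li, Liu, Liu and Hu [3], whose paper is our starting point, allowed any number of minicolumns and a broad class of symmetric weights. They located a Hopf bifurcation and gave a condition under which recall is impossible. Their evidence that the attractors contain the stored patterns is numerical.

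A quantitative theory of human recall exists at a more abstract level. Romani et al. [4] proposed that the next item recalled is the one most similar to the current item, excluding the item recalled just before. For sparse representations, Naim et al. [5] calculated that this rule retrieves about $\sqrt{3\pi P/2}$ out of $P$ items on average, and they found close agreement with experiments. In these calculations the search rule is a postulate.

Network versions of this search have been simulated, with oscillating inhibition in [6] and with adaptation and global inhibition in [7]. The idea that adaptation drives jumps between correlated patterns is known as latching [8]. It has been applied to short-term recall in [9], and a dynamical mean-field theory of transitions between two patterns is developed in [10]. To our knowledge, no network has been proved to carry out the search rule on a random list.

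In this paper we prove that the model of [3], with the learning rule used there, does so. The weights are symmetric, and there is no noise or external drive. The results are asymptotic and require sparse patterns and slow adaptation (Assumption 2). Recall is measured by overlap, and the network starts near a stored pattern.

We first show that, above a gain threshold and an adaptation threshold, the network follows the search rule for all time on every list satisfying four explicit conditions (Theorem 1). This is the main contribution. We then show that random lists satisfy these conditions with probability tending to one, which gives the square-root law for the network (Theorem 2). Finally, we show that neither threshold can be lowered (Proposition 1). The gain threshold is asymptotically the Hopf value found in [3].

The difficulty is that the similarities of random patterns differ only by small fluctuations. Moreover, between two recalls the network passes through a state in which no pattern is active. We show that the old pattern leaves a copy of its similarities in the states of the inactive minicolumns, and that its collapse is too fast to erase this copy. The instability of the uniform state then amplifies the copy, and the largest available entry takes over before the others can respond.

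Section 2 describes the model and the assumptions. Section 3 contains the analysis, and Section 4 concludes. Two probabilistic lemmas are proved in the appendices.

## 2 Problem formulation

Minicolumn $j$ of hypercolumn $i$ has a state $s_{ij}$, an adaptation level $a_{ij}$ and an output $o_{ij}$. The free recall model [1–3] is

$$
\dot s_{ij}=\sum_{k\ne i}\sum_{l=1}^m w_{ij,kl}\,o_{kl}-a_{ij}-s_{ij},\qquad
\tau\dot a_{ij}=g_a o_{ij}-a_{ij},\qquad
o_{ij}=\frac{e^{s_{ij}}}{\sum_l e^{s_{il}}}. \tag{1}
$$

A list consists of patterns $z^1,\dots,z^P\in\{1,\dots,m\}^n$. Let $\xi^r_{ij}=1$ if $z^r_i=j$, and $\xi^r_{ij}=0$ otherwise. The list is stored with gain $w$ by Hebb's rule,

$$
w_{ij,kl}=\frac wn\sum_{r=1}^P\Big(\xi^r_{ij}-\frac1m\Big)\Big(\xi^r_{kl}-\frac1m\Big),\qquad k\ne i. \tag{2}
$$

**Remark 1.** In the learning rule of [3], pattern $r$ contributes $\frac m{m-2}(\xi^r_{ij}-\frac1m)(\xi^r_{kl}-\frac1m)-\frac1{m(m-2)}$ before normalization. The constant term gives all minicolumns the same input and does not affect the outputs. Thus (2) is the same rule.

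**Assumption 1.** $w=\lambda m$ and $g_a=\rho w$, where $\lambda,\rho>0$ are fixed.

**Assumption 2.** $P\to\infty$, and $m,n,\tau$ depend on $P$ in such a way that

$$
P^{30}m\le n\le P^{-30}m^3,\qquad \log m=o(\sqrt P),\qquad \tau\ge m^3 .
$$

An example is $m=P^{30}$, $n=m^2$, $\tau=m^3$. The exponents have not been optimized.

**Assumption 3.** The initial state is a *cue* for pattern 1, that is, $|s_{ij}(0)-w\xi^1_{ij}|\le 1/m$ and $0\le a_{ij}(0)\le 1/m$.

The cue is *exact* if $s(0)=w\xi^1$ and $a(0)=0$.

Write $o_i^r$ and $a_i^r$ for the output and adaptation of minicolumn $z_i^r$ in hypercolumn $i$. The *overlap* with pattern $r$ is $M_r=\frac1n\sum_i o_i^r$. Pattern $r$ is *recalled* at time $t$ if $M_r(t)>0.9$. Let $R$ be the number of patterns recalled at some time $t\geq0$.

**Remark 2.** In [3] the threshold $0.9$ is imposed in every hypercolumn. We verify that stricter condition in all but a fraction $P^2/m$ of the hypercolumns.

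The *similarity* of patterns $r$ and $u$ is $N_{ru}=\#\{i:z_i^r=z_i^u\}$.

**Definition 1** ([4, 5]). The *similarity walk* $r_1,r_2,\dots$ starts at $r_1=1$. The term $r_{k+1}$ maximizes $N_{r_ku}$ over $u\notin\{r_k,r_{k-1}\}$, where only $r_1$ is excluded when $k=1$. Ties are broken by index.

The walk is eventually periodic, since each term is determined by the preceding two.

## 3 Analysis of the dynamical system

Assumptions 1–3 hold throughout, and $P$ is large. The letters $c,C$ denote positive constants that may depend on $\lambda,\rho$, but not on $P$, the list, the cue or time. Put

$$
\sigma=\sqrt{m/n},\qquad \eta=P^{-7}\sigma,\qquad X_{ru}=\frac wnN_{ru}-\lambda\quad(r\ne u).
$$

For random patterns $X_{ru}$ is of order $\sigma$, while our errors will be of order $\eta$. Assumption 2 gives

$$
P^8/m\le\eta,\qquad P^8\sigma^2\le\eta,\qquad \sigma\le P^{-15},\qquad \log m\le\sqrt P. \tag{3}
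$$

When $\rho>1$ we also put $\theta=\log\frac{\rho}{\rho-1}$ and $K=\lceil4\theta^{-1}\log m\rceil$.

A hypercolumn $i$ is *clean* if $z_i^1,\dots,z_i^P$ are distinct. It has *type* $\{r,u\}$ if $z_i^r=z_i^u$ is the only coincidence among them. It is *simple* in either case. A minicolumn is *unused* if it belongs to no pattern.

**Definition 2.** A list is *admissible* if:

- (L1) at most a fraction $P^5/m^2$ of the hypercolumns are not simple;
- (L2) all $|X_{ru}|\le P\sigma$, and the values for distinct unordered pairs differ by at least $P^{-5}\sigma$;
- (L3) for every $r$, at least two patterns $u$ have $X_{ru}\ge\sigma$;
- (L4) any $K+2$ consecutive terms of the similarity walk are distinct.

Under (L1) and (L2), each type makes up a fraction at most $2/m$ of the hypercolumns. Those that are not clean make up a fraction at most $P^2/m$.

We define the *field* $S_u$ of pattern $u$ by

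$$
\dot S_u=wM_u-\lambda-S_u,\qquad S_1(0)=w,\qquad S_u(0)=0\quad(u\ne1). \tag{4}
$$

Then $-\lambda\le S_u\le w$. The next lemma expresses the outputs through the fields.

**Lemma 1.** For all $t\ge0$ we have $0\le a_{ij}\le g_a$, $|\dot a_{ij}|\le C/m^2$, and

$$
o_{ij}=\frac{b_{ij}}{Z_i},\qquad b_{ij}=\exp\Big(\sum_u\xi^u_{ij}S_u-a_{ij}+e_{ij}\Big),\qquad Z_i=\sum_jb_{ij}, \tag{5}
$$

with $|e_{ij}|\le\eta$. The unused minicolumns contribute at least $cm$ to $Z_i$.

*Proof:* The bounds on $a_{ij}$ follow from (1). Define

$$
e_{ij}=s_{ij}+a_{ij}-\sum_u\Big(\xi^u_{ij}-\frac1m\Big)S_u-\lambda e^{-t}.
$$

Terms independent of $j$ cancel in $o_{ij}$, so (5) holds. We have $|e_{ij}(0)|\le2/m$, and (1), (2), (4) give

$$
\dot e_{ij}=-e_{ij}+\dot a_{ij}-\frac wn\sum_u\Big(\xi^u_{ij}-\frac1m\Big)\Big(o_i^u-\frac1m\Big).
$$

Hence $|e_{ij}|\le 2/m+C/m^2+\lambda P\sigma^2\le\eta$.

Summing the adaptation equations over $j$ shows that $\sum_ja_{ij}\le g_a=\lambda\rho m$. There are at least $m-P$ unused minicolumns, so the last claim follows from Jensen's inequality. ∎

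### 3.1 Transition analysis

Let $p,r,q$ be consecutive terms of the similarity walk. At the first step $p$ is absent, and statements about it are omitted. We say that the state is *ready* for this step at time $t_0$ if:

- (R1) $S_r\ge w-P^3$, and $S_u\le1/2$ for $u\ne r$;
- (R2) in clean hypercolumns, the adaptation is at most $C_0\eta$ on the unused minicolumns and on those of $r$ and $q$;
- (R3) $a_i^r\le C_0$ in hypercolumns of type $\{r,q\}$;
- (R4) $a_i^p\ge w/2$ in clean hypercolumns.

The constant $C_0$ will be fixed in the proof of Theorem 1. Until then, other constants may depend on it unless we say otherwise.

The first lemma describes the recall of $r$ and its collapse.

**Lemma 2.** Let $\rho>1$, let (L1) and (L2) hold, and let the state be ready at $t_0$. There are times $t_1<t_2<t_1+1$, with $t_1-t_0=(\theta+o(1))\tau$, such that:

1. If $i$ is simple and $j\ne z_i^r$, then $o_{ij}\le C_1/m$ on $[t_0,t_2]$. If $i$ is also clean, then $o_{ij}\le C_1\eta/m$ on $[t_0,t_1]$. The constant $C_1$ does not depend on $C_0$.
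2. At $t_2$ we have $S_r\ge w-3P^3$, and $a_i^r\ge S_r-C$ for all simple $i$.
3. At $t_2$ we have $S_q\ge X_{rq}-C\eta$, and $S_u\le X_{ru}+C\eta$ for all $u\ne r$.

*Proof:* **Step 1: basic estimates.** The estimates of this step hold from $t_0$ for as long as $S_u\le1$ for all $u\ne r$.

In a simple hypercolumn, the minicolumns other than $z_i^r$ then contribute between $cm$ and $Cm$ to $Z_i$. Therefore

$$
\log\frac{o_i^r}{1-o_i^r}=S_r-a_i^r-\log m+O(1),\qquad o_{ij}\le \frac{C(1-o_i^r)}m\quad(j\ne z_i^r). \tag{6}
$$

Suppose that $i,k$ are simple and that $a_i^r-a_k^r$ exceeds a sufficiently large constant. Then $o_i^r\le o_k^r$ by (6), so this difference decreases by (1).

Fix one clean hypercolumn, and denote its values of $o_i^r,a_i^r$ by $y,A$. The preceding observation, with (R2) and (R3), gives

$$
a_i^r\ge A-C\quad(i\text{ simple}),\qquad |a_i^r-A|\le C\quad(i\text{ clean or of type }\{r,q\}). \tag{7}
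$$

In the second case, (6) shows that $1-o_i^r$ is within constant factors of $1-y$. For clean $i$ these factors do not depend on $C_0$, because the initial adaptation differences are less than 1. From (4) we obtain

$$
cw(1-y)\le w-S_r-\dot S_r\le Cw(1-y)+CP^2. \tag{8}
$$

For $u\ne r$, the contributions to $wM_u$ are at most $C(1-y)$ from clean hypercolumns, $\lambda+X_{ru}$ from type $\{r,u\}$, $CP^2/m$ from the other types, and $\lambda P^5/m$ from the rest. For $u=q$, type $\{r,q\}$ contributes at least $\lambda+X_{rq}-\lambda P^5/m-C(1-y)$. Thus

$$
\dot S_u\le X_{ru}-S_u+C(1-y)+\eta,\qquad
\dot S_q\ge X_{rq}-S_q-C(1-y)-\eta. \tag{9}
$$

**Step 2: recall.** At $t_0$ we have $1-y<P^2/m$ by (6). Let $t_1$ be the first later time at which $1-y=\eta$. Until then, (9) keeps $S_u\le1/2$ for $u\ne r$, so Step 1 applies.

On this interval, (6) gives $A\le S_r\le w$. Since $g_ay>w$, the function $A$ is increasing, and (1) gives

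$$
A(t)=\rho w\big(1-e^{-(t-t_0)/\tau}\big)+o(w). \tag{10}
$$

In particular $t_1$ is finite.

Let $t'<t_1$ be the first time at which $1-y=P^2/m$. By (8), the bound $S_r\ge w-P^3$ persists until $t'$. Then (6) gives $A(t')\ge w-P^3-2\log m-C$. Hence

$$
w-2P^3\le A(t_1)\le w,
$$

and (10) yields $t_1-t_0=(\theta+o(1))\tau$. Integrating (9) over $[t_0,t_1]$ shows that the inequalities of part 3 hold at $t_1$.

**Step 3: collapse.** Put $x=S_r-A$. By (6), $0<x(t_1)\le3\log m$. Consider the times from $t_1$ to $t_1+1$ during which $0\le x\le x(t_1)$ and Step 1 applies. At these times $S_r\ge A\ge w-3P^3$, and (6) gives $1-y\ge c\eta$. Since $w\eta\ge\lambda P^8$, inequality (8) implies

$$
\dot x\le3P^3+1-cw(1-y)\le-c'm(1-y)\le-c''P^8. \tag{11}
$$

Thus $x$ decreases, and the integral of $1-y$ over these times is at most $C(\log m)/m\le\eta$. By (9), the inequalities of part 3 persist with a larger constant, so Step 1 remains valid.

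By (11) and (3), $x$ reaches zero at a time $t_2<t_1+1$. This proves part 3. Part 2 follows from (7) and $S_r(t_2)=A(t_2)$. Part 1 follows from (6) and the comparison of $1-o_i^r$ with $1-y$. ∎

The second lemma describes the competition that follows the collapse.

**Lemma 3.** In the setting of Lemma 2, suppose also that $\lambda>1$ and that (L3) holds. There is a time $t_5\in(t_2,t_2+C\log m]$ at which $S_q\ge w-P^3$ and $S_u\le1/2$ for all $u\ne q$. On $[t_2,t_5]$ we have $M_u\le CP^7/m$ for all $u\ne q$.

*Proof:* All times below lie in $[t_1,t_1+P]$. On this interval each adaptation level changes by at most $1/m$, by Lemma 1.

In clean hypercolumns, (R2) and Lemma 2(1) therefore show that the adaptation is at most $C\eta$ on the unused minicolumns and on that of $q$. Also $a_i^p\ge cw$ there, by (R4) and $\tau\dot a_i^p\ge-a_i^p$.

**Step 1: the old pattern stays inactive.** Put $A_*=S_r(t_2)$. By Lemma 2(2), $a_i^r\ge A_*-C$ for simple $i$. While $S_r\le A_*$, Lemma 1 gives $o_i^r\le C/m$ for clean $i$. Then $M_r\le CP^2/m$ and $\dot S_r\le CP^2-S_r$. Hence $S_r\le A_*$ persists, and

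$$
S_r\le we^{-(t-t_2)}+CP^2,\qquad
b_{ij}\le C\exp\Big(\sum_{u\ne r}\xi^u_{ij}S_u\Big)\quad(i\text{ simple}). \tag{12}
$$

Suppose that $t\ge t_2+1$ and that $S_u\le7\log P$ for $u\ne r,q$. Then $o_i^r\le e^{-w/2}$ in every simple hypercolumn not of type $\{r,q\}$. Consequently

$$
\dot S_r\le X_{rq}+\eta-S_r. \tag{13}
$$

**Step 2: amplification.** Let $t_3$ be the first time after $t_2$ at which $\max_{u\ne r}S_u=7\log P$. Until then, every clean hypercolumn has

$$
Z_i=(m-P)(1+O(\eta))+O(P^8)=m(1+O(\eta)).
$$

Let $u\ne r$. By (12), the types containing $u$ contribute at most $CP^8e^{S_u}/m$ to $wM_u$, and the other types contribute at most $CP^2e^{S_u}/m$. Hypercolumns that are not simple contribute at most $\eta$. Put $\phi(v)=\lambda(e^v-1)-v$. Using $S_u\ge-\lambda$, we obtain

$$
\dot S_u\le\phi(S_u)+C\eta e^{S_u},\qquad \dot S_q\ge\phi(S_q)-C\eta e^{S_q}. \tag{14}
$$

For the predecessor $p$, the clean contribution is exponentially small. Thus $\dot S_p\le-\lambda-S_p+C\eta e^{S_p}$, and $S_p$ stays below 1.

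For $v>0$ we have $\phi(v)\ge(\lambda-1)(e^v-1)$. This has two consequences. First, for $v\ge\sigma/2$ the error $C\eta e^v$ in (14) is at most $\varepsilon\phi(v)$, where $\varepsilon=CP^{-7}$. Second, the blow-up time of $\dot v=\phi(v)$ satisfies

$$
\Phi(v):=\int_v^\infty\frac{dv'}{\phi(v')}\le\frac{-\log(1-e^{-v})}{\lambda-1}. \tag{15}
$$

Put $v_+=X_{rq}-\frac13P^{-5}\sigma$ and $v_-=X_{rq}-\frac23P^{-5}\sigma$. By (L2), (L3) and the choice of $q$, we have $\sigma/2\le v_-<v_+\le P\sigma$. By Lemma 2(3),

$$
S_q(t_2)\ge v_+,\qquad S_u(t_2)\le v_-\quad(u\ne p,r,q).
$$

Since $\phi\le CP\sigma$ on $[v_-,v_+]$, we also have

$$
\Phi(v_-)-\Phi(v_+)\ge cP^{-6},\qquad \Phi(v_+)\le C\log m.
$$

Let $V_\pm$ solve $\dot V_\pm=(1\mp\varepsilon)\phi(V_\pm)$ with $V_\pm(t_2)=v_\pm$. By comparison, $S_q\ge V_+$ and $S_u\le V_-$ for $u\ne p,r,q$, up to time $t_3$. The blow-up of $V_+$ forces

$$
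t_3-t_2\le\frac{\Phi(v_+)}{1-\varepsilon}\le C\log m.
$$

On $[t_2,t_3]$ it follows that

$$
\Phi(V_-)\ge\Phi(v_-)-\frac{1+\varepsilon}{1-\varepsilon}\Phi(v_+)\ge cP^{-6}-CP^{-7}\log m\ge c'P^{-6}.
$$

By (15), $e^{S_u}\le CP^6$ for all $u\ne r,q$. Hence the field that reaches $7\log P$ at $t_3$ is $S_q$.

**Step 3: takeover.** After $t_3$, and for as long as $e^{S_u}\le P^7$ for all $u\ne r,q$, the clean $Z_i$ are within constant factors of $m+e^{S_q}$. We bound the contribution of type $\{q,u\}$ to $wM_u$ by $\lambda+X_{qu}$, and that of the other types as in Step 2. This gives

$$
\dot S_u\le \frac{Cm\,e^{S_u}}{m+e^{S_q}}-S_u+2P\sigma\qquad(u\ne r,q). \tag{16}
$$

While $7\log P\le S_q\le3\log m$, we have $\dot S_q\ge c\min(m,e^{S_q})$. So $S_q$ reaches $3\log m$ at a time $t_4\le t_3+CP^{-7}$. On $[t_3,t_4]$, inequality (16) gives $\frac d{dt}e^{-S_u}\ge-C$. Therefore $e^{-S_u}\ge cP^{-6}-CP^{-7}$, and the bound $e^{S_u}\le P^7$ is maintained.

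When $S_q\ge3\log m$, we have $1-o_i^q\le C/m^2$ for clean $i$. Then

$$
\dot S_q\ge w-CP^2-S_q,\qquad \dot S_u\le o(1)-S_u\quad(u\ne r,q).
$$

These inequalities preserve the conditions under which they were derived. Together with (13), they give the stated bounds on the fields at $t_5=t_4+2\log m$.

Finally, (12) gives $o_i^u\le CP^7/m$ on $[t_2,t_5]$ for clean $i$ and $u\ne q$. This proves the bound on the overlaps. ∎

We can now describe the whole trajectory.

**Theorem 1.** Let Assumptions 1–3 hold with $\lambda>1$ and $\rho>1$, let the list be admissible, and let $P$ be sufficiently large. There are times $0=T_0<T_1<\cdots$ with

$$
T_k-T_{k-1}=(1+o(1))\,\tau\log\frac{\rho}{\rho-1}\qquad\text{uniformly in }k,
$$

such that for every $k\ge1$:

1. on $[T_{k-1},T_k]$, we have $M_u\le1/P$ for all $u\ne r_k$;
2. on $[T_{k-1}+C\log m,\;T_k-1]$, we have $o_i^{r_k}\ge1-1/P$ in every clean hypercolumn.

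Thus the network recalls exactly the terms of the similarity walk, one at a time and in that order.

*Proof:* We show by induction that the state is ready at the start of every step. Step 1 starts at time 0, where readiness follows from Assumption 3. Step $k+1$ starts at the time $t_5$ of step $k$.

Suppose that the state was ready at the start of steps $1,\dots,k$. For step $k+1$, condition (R1) follows from Lemma 3. Condition (R4) follows from Lemma 2(2), since adaptation changes by at most $1/m$ on $[t_1,t_5]$.

Consider a minicolumn in a simple hypercolumn. Put $\gamma=\eta$ if the hypercolumn is clean, and $\gamma=1$ otherwise. By Lemma 2(1), a step whose current pattern does not use this minicolumn takes its adaptation from $a$ to at most

$$
e^{-\theta/2}a+C_2\gamma,\qquad C_2=\lambda\rho C_1+1.
$$

By (L4), the minicolumns in (R2) and (R3) for step $k+1$ were not used by the current pattern in any of the last $\min(k,K)$ steps. Their adaptation is therefore at most

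$$
\frac1m+g_ae^{-K\theta/2}+\frac{C_2\gamma}{1-e^{-\theta/2}}.
$$

The first two terms are $O(1/m)$, and $C_2$ does not depend on $C_0$. The choice $C_0=1+C_2/(1-e^{-\theta/2})$ closes the induction.

Let $T_k$ be the time $t_2$ of step $k$. The conclusions now follow from Lemmas 2 and 3, since all but a fraction $P^2/m$ of the hypercolumns are clean. ∎

### 3.2 Capacity analysis

A list is *random* if its patterns are independent and uniform on $\{1,\dots,m\}^n$.

**Lemma 4.** A random list satisfies (L1)–(L3) with probability tending to one. The ordering of its $\binom P2$ similarities is within $o(1)$ of a uniformly random ordering in total variation.

**Lemma 5.** Suppose that the similarities are in uniformly random order and that $K=o(\sqrt P)$. Then (L4) holds with probability tending to one. For every $x>0$, the probability that the walk has more than $x\sqrt P$ distinct terms tends to $e^{-x^2/6}$.

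The proofs are in Appendices A and B. The constant in Lemma 5, and the case distinction behind it, are due to Naim et al. [5]. We include a proof because we also need (L4).

**Theorem 2.** Let Assumptions 1–3 hold with $\lambda>1$ and $\rho>1$, and let the list be random. With probability tending to one, the conclusions of Theorem 1 hold for every cue, and the order of recall is eventually periodic. Moreover,

$$
\lim_{P\to\infty}\Pr\big(R>x\sqrt P\big)=e^{-x^2/6}\qquad(x>0).
$$

The limit distribution has mean $\sqrt{3\pi/2}$ and does not depend on $\lambda$ or $\rho$.

*Proof:* Assumption 2 gives $K=o(\sqrt P)$. By Lemmas 4 and 5, the list is admissible with probability tending to one. On that event, Theorem 1 identifies $R$ with the number of distinct terms of the walk, and Lemma 5 gives the limit. The mean is $\int_0^\infty e^{-x^2/6}dx=\sqrt{3\pi/2}$. ∎

### 3.3 Threshold analysis

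**Proposition 1.** Let Assumptions 1–3 hold, let the list satisfy (L1) and (L2), and let $P$ be sufficiently large. Then $R=1$ if $\rho<1$. Also $R=1$ if $\lambda<1<\rho$ and the cue is exact.

*Proof:* Step 1 of Lemma 2 does not use $\rho>1$. If $\rho<1$, then $A\le\rho w$. While $1-y\le P^2/m$, inequalities (8) and (9) preserve (R1), and then (6) makes $1-y$ exponentially small. So pattern 1 remains active forever, and no other pattern is recalled.

Now let $\lambda<1<\rho$, and fix $\delta\in(0,1)$ with $\phi(\delta)<0$. Lemma 2 applies to the first step, and the derivations of (12)–(14) do not use $\lambda>1$. By (14), the fields $S_u$ with $u\ne1$ stay below $\delta$ on $[t_2,t_2+2\log m]$. By (13), $S_1<\delta$ at the end of this interval.

Since the cue is exact, all clean hypercolumns evolve identically up to relabelling. Their unused minicolumns have a common adaptation level $a^0$. Put $D_u=a^0-a_i^u$ for clean $i$. At time $t_2+2\log m$ we have $D_u\le a^0\le C\eta$.

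From then on, for as long as all $S_u\le\delta$ and all $D_u\le1$, Lemma 1 gives

$$
\dot S_u=\lambda F_u-S_u+O(\eta),\qquad \tau\dot D_u=-\lambda\rho F_u-D_u+O(\eta),
$$

where $F_u=e^{S_u+D_u}-1\ge S_u+D_u$. Put $h=\lambda\rho/(1-\lambda)$ and $G_u=D_u-hS_u/\tau$. Then $G_u=D_u+O(1/\tau)$, and

$$
\tau\dot G_u=-h(F_u-S_u)-D_u+O(\eta)\le-(1+h)G_u+C\eta.
$$

Hence $D_u\le C\eta$ persists. At $S_u=\delta$ we then have $\dot S_u\le\phi(\delta)+C\eta<0$. All fields therefore stay below $\delta$ forever, and by Lemma 1 no further pattern is recalled. ∎

**Remark 3.** The Gram matrix of the centred patterns, multiplied by $w/n$, has diagonal entries $w-\lambda$ and off-diagonal entries $X_{ru}$. The diagonal blocks omitted in (2) have norm at most $Pw/n$. Under (L2), the largest eigenvalue of the weight matrix is thus $w+O(1)$. Its Hopf value in [3] is $m(1+1/\tau)$, which corresponds asymptotically to $\lambda=1$.

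Table 1 collects the results.

**Table 1.** Recall of a random list under Assumptions 1–3, as $P\to\infty$.

| Parameters | Behavior, with probability tending to one | Number recalled |
|---|---|---|
| $\rho<1$ | the cued pattern stays active | $R=1$ |
| $\lambda<1<\rho$, exact cue | the cued pattern collapses and none follows | $R=1$ |
| $\lambda>1$, $\rho>1$ | the network follows the similarity walk | $R/\sqrt P$ has a Rayleigh limit with mean $\sqrt{3\pi/2}$ |

## 4 Conclusion

For sparse random patterns and slow adaptation, and above two sharp thresholds, the Hebbian free recall network carries out the similarity search of [4, 5]. The fields left by the current pattern select the successor, and adaptation excludes the predecessor. The network therefore recalls a number of patterns of order $\sqrt P$ and then repeats itself, and the limit distribution has the mean calculated in [5].

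The regime of Assumption 2 is far from the small networks simulated in [3], and our results do not address the chaotic attractor observed there. We have proved that the order of recall becomes periodic, which does not imply convergence to a limit cycle. The behavior for a fixed adaptation time, or for patterns of unequal strength, remains open.

## Appendix A: Proof of Lemma 4

In a given hypercolumn, two distinct pairs of patterns both coincide with probability $1/m^2$. The expected fraction of hypercolumns that are not simple is thus at most $P^4/m^2$. Markov's inequality gives (L1) with probability at least $1-1/P$.

All types have the same probability $\beta=m^{-1}(1-O(P^2/m))$. Let $N'_{ru}$ count the hypercolumns of type $\{r,u\}$. The sum of these counts is binomial with parameters $n$ and $\binom P2\beta$. Given the sum, the types are assigned independently and uniformly.

A binomial law with success probability $\beta'$ is within total variation distance $\beta'$ of the Poisson law with the same mean [11]. Up to an event of probability $P^2/m$, we may therefore take the $N'_{ru}$ to be independent Poisson variables with mean $n\beta\sim\sigma^{-2}$.

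Put $Y_{ru}=\sigma(N'_{ru}-n\beta)$. On (L1),

$$
X_{ru}=\lambda\sigma Y_{ru}+O(P^5/m)=\sigma\big(\lambda Y_{ru}+O(P^{-10})\big).
$$

Each $Y_{ru}$ is asymptotically standard normal and has bounded fourth moment. It lies in any interval of length $d$ with probability $O(d+\sigma)$. Union bounds now show that, with probability $1-O(1/P)$, all $|\lambda Y_{ru}|\le P/2$ and any two of the $\lambda Y_{ru}$ differ by at least $2P^{-5}$.

This gives (L2). It also shows that the $X_{ru}$ are ordered as the independent, identically distributed $Y_{ru}$, whose ordering is uniform when there are no ties.

Finally, the events $\lambda Y_{ru}\ge2$ are independent and have probability bounded below. The probability that some $r$ has fewer than two of them is at most $CPe^{-cP}$, which gives (L3). ∎

## Appendix B: Proof of Lemma 5

Give the edges of the complete graph on the $P$ patterns independent exponential lengths of rate $1/P$, with shorter meaning more similar. The walk takes the shortest edge other than the one by which it arrived.

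We reveal lengths only when they are needed. Each vertex $v$ has a level $\ell(v)$, initially 0. Given the past, the unrevealed edges $uv$ are independent, and each has length $\max(\ell(u),\ell(v))$ plus an exponential variable of rate $1/P$.

A step from $v$ can then be generated as follows. Run a new Poisson process of rate 1 on $(\ell(v),\infty)$, with marks uniform on the vertices. Discard a point $(d,u)$ if $u=v$, if $uv$ is already revealed, or if $d<\ell(u)$. Stop at the first retained point, or at the length of the shortest permitted revealed edge at $v$ if that is smaller. Take the corresponding edge, and raise $\ell(v)$ to its length if this is larger.

Let $v_1,v_2,\dots$ be the vertices in order of first visit. Let $(E_k,U_k)$ be the first Poisson point at the first visit to $v_k$. Here $U_k=j\le k$ denotes the mark $v_j$, and the unvisited vertices are numbered $k+1,\dots,P$ in any way. Extend the sequence independently if the walk stops finding new vertices. The variables $E_k$ and $U_k$ are all independent, with $E_k$ standard exponential and $U_k$ uniform.

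Call $k$ a *hit* if $U_k\le k$. Call it *closing* if $j=U_k$ satisfies $2\le j<k$ and $E_j<\min(E_{j-1},E_k)$. Let $k^*$ be the first closing hit.

Fix $x>0$ and put $N=\lfloor x\sqrt P\rfloor$. Given $(E_k)$, the indices $k\le N$ are closing independently, with probabilities at most $N/P$. The sum of these probabilities is

$$
\frac1P\sum_{2\le j<k\le N}\mathbf 1\{E_j<\min(E_{j-1},E_k)\}.
$$

Each indicator has mean $1/3$ and is independent of all but $O(N)$ of the others. The sum therefore has mean tending to $x^2/6$ and variance $O(N^3/P^2)=o(1)$. Hence

$$
\Pr(k^*>N)\to e^{-x^2/6}. \tag{17}
$$

It remains to relate $k^*$ to the walk. Choose $L\to\infty$ with $K+2\le L=o(\sqrt P)$. Consider the number 1 together with the numbers $k$ and $U_k$ for all hits $k\le N$. By a union bound over hits and pairs of hits, these numbers are at mutual distance greater than $3L$ with probability $1-O(L/\sqrt P)$. We work on this event.

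If $k$ is not a hit, the walk moves from $v_k$ to $v_{k+1}$ along an edge of length $E_k$. We examine the hits in order. At a hit $k$ with $U_k=j$, we may assume inductively that earlier hits have not affected the vertices with index within $L$ of $j$. There are three cases.

1. If $E_k<E_j$, the point is discarded and the next Poisson point is examined.
2. If $E_j<\min(E_{j-1},E_k)$, the walk moves to $v_j$ and then to $v_{j+1}$. It has repeated a directed edge, so it is periodic from then on and has exactly $k$ distinct terms.
3. If $E_{j-1}<E_j<E_k$, the walk moves to $v_j$ and then to $v_{j-1}$. It continues backwards until it meets a new Poisson point.

In case 3, the conditional probability of meeting no new point at $v_i$ is $\exp(-(E_{i-1}-E_i)^+)$. This factor has mean $3/4$, and alternate factors are independent. Summing over $j<k\le N$ with weight $1/P$, the probability that some backward run passes $v_{j-L}$ is $O((3/4)^{L/2})$.

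In cases 1 and 3, the new point is marked by a visited vertex with probability at most $N/P$. The expected number of hits is bounded. So, with probability tending to one, every hit before $k^*$ and up to $N$ leads on to a new vertex $v_{k+1}$, and affects only indices within $L$ of $k$ or $U_k$. This justifies the inductive assumption.

On this event, the walk has more than $N$ distinct terms exactly when $k^*>N$. With (17), this proves the limit law.

Suppose in addition that $k^*\le N$. By the separation of the hits, any $L$ consecutive terms of the walk, including its periodic part, involve at most one hit. If they involve none, they are distinct. If they involve the hit $k$, they consist of distinct vertices with indices within $L$ of $k$ and distinct vertices with indices within $L$ of $U_k$. These two ranges are disjoint, so (L4) holds.

Hence the probability that (L4) fails has upper limit at most $e^{-x^2/6}$. Letting $x\to\infty$ completes the proof. ∎

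## References

[1] A. Lansner, P. Marklund, S. Sikström, L.-G. Nilsson, Reactivation in working memory: an attractor network model of free recall, *PLoS ONE*, 8: e73776, 2013.

[2] G. Villani, M. Jafarian, A. Lansner, K. H. Johansson, Analysis of free recall dynamics of an abstract working memory model, *American Control Conference*, 2020. arXiv:1910.11742.

[3] T. Li, Z. Liu, L. Liu, X. Hu, Steady state behavior of the free recall dynamics of working memory, arXiv:2209.11014, 2022.

[4] S. Romani, I. Pinkoviezky, A. Rubin, M. Tsodyks, Scaling laws of associative memory retrieval, *Neural Computation*, 25: 2523–2544, 2013.

[5] M. Naim, M. Katkov, S. Romani, M. Tsodyks, Fundamental law of memory recall, *Physical Review Letters*, 124: 018101, 2020. arXiv:1905.02403.

[6] S. Recanatesi, M. Katkov, S. Romani, M. Tsodyks, Neural network model of memory retrieval, *Frontiers in Computational Neuroscience*, 9: 149, 2015.

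[7] V. Boboeva, A. Pezzotta, C. Clopath, Free recall scaling laws and short-term memory effects in a latching attractor network, *Proceedings of the National Academy of Sciences*, 118, 2021.

[8] A. Treves, Frontal latching networks: a possible neural basis for infinite recursion, *Cognitive Neuropsychology*, 22: 276–291, 2005.

[9] K. I. Ryom, V. Boboeva, O. Soldatkina, A. Treves, Latching dynamics as a basis for short-term recall, *PLoS Computational Biology*, 17, 2021.

[10] A. Basu, C. Orientale Caputo, F. L. Metz, A. Treves, Dynamical mean-field theory of latching Potts networks, arXiv:2611.16999, 2026.

[11] A. D. Barbour, P. Hall, On the rate of Poisson convergence, *Mathematical Proceedings of the Cambridge Philosophical Society*, 95: 473–480, 1984.
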